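\documentclass[aps,floatfix]{revtex4}
\usepackage{amssymb,amsmath,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\m}{\mathfrak m}
\newcommand{\av}[1]{[\![#1]\!]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{Bethe ansatz for a complex number of replicas in one-dimensional directed polymers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The replica partition function of a long one-dimensional directed polymer in a white noise potential is studied for a non-integer number $N$ of replicas. For fixed ends we prove an asymptotic expansion over Bethe clusters of complex size. Kardar's ground state formula holds, with its exact prefactor, in the sector $|\arg N|<\pi/6$ and in no larger open set. The zeros of the replica partition function condense on the two boundary rays, near which the replicas split successively into $2,3,4,\dots$ equal clusters. For every real $N>0$ we also find the wave function of the bound state, which is a Brownian average. It gives the exact asymptotics of all positive moments, and of the upper large deviation probabilities, for arbitrary compactly supported boundary conditions at both ends.
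\end{abstract}

\maketitle

\begin{center}{\bf\large Contents}\end{center}
\begin{quote}
I. Introduction\\
II. Cluster expansion of the replica partition function\\
III. Phase diagram in the complex plane\\
IV. Bound state of a non-integer number of replicas\\
V. General boundary conditions\\
VI. Conclusions\\
Appendix A: The exchange identity\\
Appendix B: The energy identity
\end{quote}

\section{Introduction}

A directed elastic string in a white noise potential $V$ is the basic continuum model of the Kardar--Parisi--Zhang class. Once the temperature and the disorder strength are scaled out, a string of length $t$ with ends at $y$ and $x$ has the partition function
\begin{equation}
\Z_t(y,x)=\int_{\phi(0)=y}^{\phi(t)=x}{\cal D}\phi\;
\exp\Bigl\{-\int_0^t d\tau\,\bigl[\tfrac12\dot\phi^2+V(\phi,\tau)\bigr]\Bigr\}.
\end{equation}
Precisely, $\Z$ is the It\^o solution of $\partial_t\Z=\frac12\partial_x^2\Z-V\Z$ with $\Z_0=\delta(x-y)$. The replica method seeks the law of the free energy through the entire functions
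\begin{equation}
Z(N,t)=\E\,\Z_t(0,0)^N,\qquad \tilde Z(N,t)=e^{Nt/24}Z(N,t),\qquad N=\nu+i\omega .
\end{equation}
For a positive integer $N$ this is a problem of $N$ attractive bosons, whose eigenstates consist of bound clusters of integer sizes. The ground state is a single cluster with wave function $\exp(-\frac14\sum_{a,b}|x_a-x_b|)$. It gives Kardar's law $\tilde Z\approx e^{tN^3/24}$ \cite{Kardar}.

To recover a distribution one needs complex $N$, where there are no bosons. Kardar's law cannot hold for all $N$, since it would give the free energy zero variance. The excited states must therefore take over somewhere \cite{MK,DIGKB}, but an attempt to continue the whole sum over states proved ambiguous \cite{DK}. Dotsenko \cite{Dotsenko} and Calabrese, Le Doussal and Rosso \cite{CLR} avoided the continuation by resumming a generating series over integer $N$, and arrived at the Tracy--Widom law. The same one-point distribution was found in \cite{SS} and proved in \cite{ACQ}.

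This leaves three questions. What becomes of the sum over clusters when $N$ is not an integer? Where does the ground state dominate? And what replaces its wave function, which carries the dependence on the boundary conditions?

The first question is answered by Proposition \ref{exp} below. Its main terms describe $M$ clusters of equal size $N/M$, and their leading asymptotics are
\begin{equation}\label{AM}
A_M=\frac{(-1)^M}{\Gamma(-N)}\,\frac{\prod_{j<M}(j!)^2}{(2\pi)^M}\sqrt{\frac{\pi tN}{2M^2}}
\left(\frac{2\pi M^2}{tN^2\sin(\pi N/M)}\right)^{M^2}e^{tN^3/24M^2}.
\end{equation}
In particular $A_1=\Gamma(N+1)(2\pi t)^{-1/2}N^{-3/2}e^{tN^3/24}$ is the ground state term.

\begin{theorem}[fixed ends]\label{T1}
Let $\Sigma=\{N\ne0:|\arg N|<\pi/6\}$ and let $t\to\infty$.

(a) On each compact subset of $\Sigma$, $\tilde Z(N,t)=A_1[1+O(e^{-\delta t})]$ for some $\delta>0$.

(b) In $L^1_{\rm loc}(\mathbb C)$,
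\begin{equation}\label{phase}
\frac1t\log|\tilde Z(N,t)|\;\longrightarrow\;\frac{\re N^3}{24}\,{\bf 1}_\Sigma(N).
\end{equation}
The counting measure of the zeros of $\tilde Z(\cdot,t)$, divided by $t$, converges vaguely to $|N|^2d|N|/16\pi$ on each of the rays $\arg N=\pm\pi/6$.

(c) Put $\lambda=-t\re N^3/(24\log t)$, and let $N$ range over a compact set on which $\nu$ is positive and not an integer. If $\lambda$ stays in a compact subset of $\bigl(M^2(M-1)^2,\,M^2(M+1)^2\bigr)$, then $\tilde Z=A_M[1+o(1)]$. Along any closed segment of either ray on which $\nu\notin\mathbb Z$, an asymptotic fraction $M^{-2}-(M+1)^{-2}$ of the zeros has $\lambda\to M^2(M+1)^2$.
\end{theorem}

The third question cannot be read off from the one-point distribution. Define
\begin{equation}\label{gap}
\Psi_{\bf n}({\bf x})=\exp\Bigl(-\frac14\sum_{i,j}n_in_j|x_i-x_j|\Bigr),\qquad
\Delta(\nu)=\begin{cases}\nu^3/32,&0<\nu\le2,\\ \nu(\nu-1)/8,&\nu\ge2.\end{cases}
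\end{equation}

\begin{theorem}[bound state]\label{T2}
Fix $\nu>0$ and $k\ge1$. Let $w_1,\dots,w_k$ be real numbers of any sign with sum $1$. Put $n_i=Nw_i$ and $d=\sum_iw_i(x_i-y_i)$. Then, uniformly for bounded $\omega,w_i,x_i,y_i$,
\begin{equation}\label{bound}
\E\prod_{i=1}^k\Z_t(y_i,x_i)^{n_i}
=\Psi_{\bf n}({\bf x})\,\Psi_{\bf n}({\bf y})\,e^{-Nd^2/2t}\,Z(N,t)
+O\bigl(e^{-t\Delta(\nu)+o(t)}Z(\nu,t)\bigr).
\end{equation}
\end{theorem}

The error is exponentially smaller than the main term when $\nu\omega^2<8\Delta(\nu)$, and in particular for all real $N>0$.

For nonzero finite positive measures $f,g$ on $\mathbb R$, write $\Z_t(f,g)=\iint\Z_t(y,x)f(dy)g(dx)$. Let $B,B'$ be independent standard two-sided Brownian motions, and set
\begin{equation}
\Phi_N(f)=\E\Bigl(\int e^{B(x)-N|x|/2}f(dx)\Bigr)^N .
\end{equation}
For integer $N$ this is the overlap of $f^{\otimes N}$ with the boson ground state.

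\begin{theorem}[general boundary conditions]\label{T3}
Let $N>0$ be real and let $t\to\infty$.

(a) Under the disorder law weighted by $\Z_t(0,0)^N/Z(N,t)$, the finite-dimensional distributions of $\log[\Z_t(y,x)/\Z_t(0,0)]$ converge to those of $B(x)+B'(y)-N(|x|+|y|)/2$.

(b) Suppose that $\sum_{j\in\mathbb Z}f([j,j+1))^{\min(N,1)}<\infty$, and likewise for $g$. Then
\begin{equation}
\E\,\Z_t(f,g)^N\sim\Phi_N(f)\,\Phi_N(g)\,\frac{\Gamma(N+1)}{\sqrt{2\pi t}\,N^{3/2}}\;e^{t(N^3-N)/24}.
\end{equation}

(c) If $f$ and $g$ have compact support, then
\begin{equation}\label{tail}
\mathbb P\Bigl(\log\Z_t(f,g)+\frac t{24}\ge\frac{tN^2}8\Bigr)\sim\Phi_N(f)\,\Phi_N(g)\,\frac{\Gamma(N+1)}{\pi tN^3}\;e^{-tN^3/12}.
\end{equation}
\end{theorem}

For real $N>0$, Kardar's exponent was proved by Das and Tsai \cite{DT}. They isolated the first term of the Fredholm series, and Sections II and III develop that idea. Precise tails for fixed ends were studied in \cite{LMS,CCR}. For general initial data \cite{GL,GH} and for several points \cite{LT}, the results known to us give the leading exponential order, but not the prefactor or the limit law in Theorem \ref{T3}(a). Brunet and Derrida \cite{BD} continued the ground state energy on a ring to non-integer $N$. Splitting the replicas into equal clusters goes back to Parisi \cite{Parisi}, and zeros in the replica number were studied for the random energy model in \cite{OK}.

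Theorems \ref{T2} and \ref{T3} rest on two identities. The first is a Gaussian integration by parts, carried out in the O'Connell--Yor polymer. Gu, Quastel and Xian \cite{GQX} used such an integration by parts to relate covariance to coalescence. Our identity is also a differential counterpart, valid for non-crossing end points too, of the shift invariance of \cite{BGW}. The second identity was found with replicas by De Luca and Le Doussal \cite{DLD}, and is proved here for all real $N>0$. Both proofs are given in the Appendices.

\section{Cluster expansion of the replica partition function}

Let $a_1>a_2>\cdots$ be the Airy point process. Put $\kappa=(t/2)^{1/3}$ and $X=e^{t/24}\Z_t(0,0)$. We use the result of \cite{ACQ} in the form given in \cite[Theorem 2.1]{BG}:
\begin{equation}\label{ACQ}
\E e^{-sX}=\E\prod_k(1-\vartheta_k),\qquad
\vartheta_k=\frac{se^{\kappa a_k}}{1+se^{\kappa a_k}} .
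\end{equation}
We also use the following formula from \cite[Section 3]{BG}:
\begin{equation}\label{RM}
R_M({\bf n})\equiv\E\sum_{k_1,\dots,k_M\ {\rm distinct}}e^{\kappa\sum_\alpha n_\alpha a_{k_\alpha}}
=\int_{\mathbb R^M}\prod_{\alpha=1}^M\frac{dq_\alpha}{2\pi}\,
e^{t(n_\alpha^3/24-n_\alpha q_\alpha^2/2)}\;
\det\Bigl[\frac1{u_\alpha+v_\beta}\Bigr],
\end{equation}
where $u_\alpha=n_\alpha/2-iq_\alpha$ and $v_\alpha=n_\alpha/2+iq_\alpha$. It is stated there for $n_\alpha>0$ and extends by analyticity to $\re n_\alpha>0$. Writing $1/(u+v)=\int_0^\infty e^{-uz}e^{-vz}dz$ and using the Gram--Hadamard inequality, we get
\begin{equation}\label{Had}
|R_M({\bf n})|\le\prod_\alpha\frac{e^{t\re n_\alpha^3/24}}{\sqrt{2\pi t}\,(\re n_\alpha)^{3/2}} .
\end{equation}

Let $\nu>0$ be non-integer. A \emph{state} is a pair $(m,{\bf j})$, where $m\ge1$ and ${\bf j}=(j_1,\dots,j_l)$ is a possibly empty sequence of positive integers with sum $|{\bf j}|$, such that
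\begin{equation}
c\equiv(\nu-|{\bf j}|)/m>\max{\bf j}\qquad(\max\emptyset=0).
\end{equation}
It consists of $l$ ordinary clusters and $m$ clusters of complex size. Only finitely many states have $l\ge1$. The contribution of a state is
\begin{equation}\label{T}
T_{m,{\bf j}}=\frac{(-1)^{m+|{\bf j}|}}{\Gamma(-N)\,m!\,l!}
\int\frac{dn_1\cdots dn_{m-1}}{(2\pi i)^{m-1}}\;
R_{m+l}({\bf n},{\bf j})\prod_{\alpha=1}^m\frac{\pi}{\sin\pi n_\alpha},
\end{equation}
where $\re n_\alpha=c$ and $\sum_\alpha n_\alpha=N-|{\bf j}|$. We write $T_m=T_{m,\emptyset}$. Note that $T_1=A_1$ exactly.

\begin{proposition}\label{exp}
For non-integer $\nu>0$, $t\ge2$ and every integer $K\ge2\nu$,
\begin{equation}\label{expansion}
\tilde Z(N,t)=\sum_{m+l<K}T_{m,{\bf j}}+{\cal R}_K,\qquad
|{\cal R}_K|\le C\,(CK/t)^{K/2}\,e^{t\nu^3/3K^2}.
\end{equation}
Here $C$ is independent of $K$ and $t$, and locally bounded in $\re N>0$. For fixed $N$ and $K$ we also have $\partial_t{\cal R}_K=O(e^{t\nu^3/K^2})$.
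\end{proposition}

\begin{proof}
Let $e_M$ denote the elementary symmetric functions. By Bonferroni's inequality and the bound $\vartheta_k\le(se^{\kappa a_k})^b$, valid for $0<b\le1$,
\begin{equation}\label{Bonf}
\E e^{-sX}=\sum_{M<K}(-1)^M\E e_M(\vartheta)+r_K(s),\qquad
|r_K(s)|\le\E e_K(\vartheta)\le\frac{s^{Kb}}{K!}R_K(b,\dots,b).
\end{equation}
Insert into each $\E e_M(\vartheta)$ the representation
\[
-\frac z{1+z}=-\int_{\re n=c}\frac{dn}{2\pi i}\,\frac{\pi z^n}{\sin\pi n},
\]
using one line with small $c>0$ for all $M$ variables. This gives an integral of $s^{\sum n_\alpha}R_M({\bf n})/M!$.

Move the common line to the right, which Eq.~(\ref{Had}) permits. Stop when the real parts of the $M$ arguments add up to $\nu$. If the line first reaches an integer $j$, cross it. Each variable then either stays on the line or is frozen at $j$ with weight $(-s)^j$. Continue separately in each resulting term.

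The terms in which all variables freeze form a polynomial in $s$ of degree less than $\nu$. Any other final term is specified by its frozen variables and their values ${\bf j}$. It arises once if $|{\bf j}|+m\max{\bf j}<\nu$, which is the condition defining a state, and not at all otherwise. There are $\binom Ml$ choices of frozen variables. Up to a polynomial of degree less than $\nu$, the sum in Eq.~(\ref{Bonf}) is therefore
\[
\int_{\re N=\nu}\frac{dN}{2\pi i}\,s^N\,\Gamma(-N)\sum_{m+l<K}T_{m,{\bf j}} .
\]
By the Mellin--Barnes formula for the exponential, $\E e^{-sX}$ has the same form with $\tilde Z(N,t)$ in place of the sum. Both integrals and $r_K$ are $O(s^\nu)$ as $s\to0$, so the two polynomials coincide. Mellin inversion gives
\[
\Gamma(-N){\cal R}_K=\int_0^\infty s^{-N-1}r_K(s)\,ds .
\]
Use Eqs.~(\ref{Bonf}) and (\ref{Had}) with $Kb=2\nu$ for $s<1$ and $Kb=\nu/2$ for $s>1$. This proves Eq.~(\ref{expansion}).

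Bonferroni's inequality also gives $|\partial_\kappa r_K|\le\E\sum_k|a_k|\vartheta_k\,e_{K-1}((\vartheta_i)_{i\ne k})$. Bounding $|a|$ by $C(e^{\kappa ba/4}+e^{-\kappa ba/4})$ and arguing in the same way proves the last claim.
\end{proof}

On the contour in Eq.~(\ref{T}) we have $\sum(\im n_\alpha)^2=\omega^2/m+\sum(\im n_\alpha-\omega/m)^2$. For a fixed state, Eq.~(\ref{Had}) then yields
\begin{equation}\label{rate}
|T_{m,{\bf j}}|+|\partial_tT_{m,{\bf j}}|\le Ce^{t\Gamma_{m,{\bf j}}/24},\qquad
\Gamma_{m,{\bf j}}=\sum_ij_i^3+mc^3-\frac{3c\omega^2}m\le\frac cm\bigl(\nu^2-3\omega^2-\nu|{\bf j}|\bigr).
\end{equation}
The derivative only inserts a polynomial under the Gaussian integrals. The last inequality uses $j_i<c$.

The constant in Eq.~(\ref{rate}) is locally uniform, except for a factor ${\rm dist}(\nu,\mathbb Z)^{-m}$ coming from the sines. Such a factor can be removed from a bound on a holomorphic function. Indeed, if $|D(z)|\le\epsilon|\re z|^{-p}$ on $|z|=r$, then $|(z^2+r^2)^pD(z)|\le(2r)^p\epsilon$ on that circle, and hence inside it.

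Consider the states other than $(1,\emptyset)$. Those with $l=0$ have $\Gamma_{m,{\bf j}}\le\nu^3/4$. Those with $l\ge1$ exist only for $\nu>2$, and their clusters have real parts at least $1$, so that $\Gamma_{m,{\bf j}}\le(\nu-1)^3+1$. Taking $K$ large and fixed, we obtain
\begin{equation}\label{gapbound}
|\tilde Z(N,t)-A_1|\le e^{t[\nu^3/24-\Delta(\nu)]+o(t)},
\end{equation}
locally uniformly in $\re N>0$. For fixed non-integer real $N$, the same bound holds for $\partial_t(\tilde Z-A_1)$.

\section{Phase diagram in the complex plane}

We prove the three parts of Theorem \ref{T1} in turn.

{\it Part (a).} Every state other than $(1,\emptyset)$ has $c/m\le\max(\nu/4,\nu-1)<\nu$. In $\Sigma$ we have $\re N^3=\nu(\nu^2-3\omega^2)>0$. By Eq.~(\ref{rate}), these states are exponentially smaller than $A_1$. The same is true of ${\cal R}_K$ for a large fixed $K$. Integer values of $\nu$ are covered by the remark following Eq.~(\ref{rate}).

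{\it Part (b).} Put $S_t=t^{-1}\log|\tilde Z(\cdot,t)|$. If $\pi/6<|\arg N|<\pi/2$ and $\nu\notin\mathbb Z$, then every $\Gamma_{m,{\bf j}}$ is negative. As $K$ is arbitrary, $\limsup S_t(N)\le0$.

For the left half-plane we use $\mathbb P(a_K<-r)\le C_Ke^{-c_Kr^3}$, which follows from \cite[Theorem 3.1]{DV}. For $0<p<K$, Eq.~(\ref{ACQ}) gives
\begin{equation}\label{neg}
\tilde Z(-p,t)=\frac1{\Gamma(p)}\int_0^\infty s^{p-1}\E e^{-sX}ds\le C\,\E e^{-p\kappa a_K}\le e^{C\sqrt t}.
\end{equation}
Since $|\tilde Z(N,t)|\le\tilde Z(\nu,t)$, we have $\limsup S_t\le0$ there too, and the $S_t$ are locally uniformly bounded above in $\mathbb C$. Moreover $\tilde Z(-1,t)\ge\tilde Z(\epsilon,t)^{-1/\epsilon}$ for every $\epsilon>0$, so part (a) gives $S_t(-1)\to0$.

The functions $S_t$ are subharmonic. By \cite[Theorem 4.1.9]{Hormander}, every sequence of times has a subsequence along which $S_t$ converges in $L^1_{\rm loc}$ to a subharmonic function $S$. Along it, $\limsup S_t\le S$ everywhere, with equality almost everywhere. By (a), $S=\re N^3/24$ in $\Sigma$. In the connected open set $\mathbb C\setminus\overline\Sigma$ we have $S\le0$ and $S(-1)=0$. The maximum principle forces $S=0$ there, which proves Eq.~(\ref{phase}).

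The normalized counting measure of the zeros is $\nabla^2S_t/2\pi$. The normal derivative of the limit jumps by $|N|^2/8$ across each ray, which gives the stated density.

{\it Part (c).} Let $\lambda\ge0$ be bounded, so that $N$ approaches one of the rays. By Eq.~(\ref{rate}), the states with $l\ge1$ are exponentially small. For $m\ge2\nu$ we have $|\pi/\sin\pi n_\alpha|\le Cm$ on the contour, and Eq.~(\ref{Had}) gives
\[
|T_m|\le C\sqrt t\,(Cm^2/t)^m
\]
with $C$ independent of $m$. Take $K=\lfloor\epsilon\sqrt t\rfloor$ with $\epsilon$ small. Then ${\cal R}_K=O(e^{-\delta\sqrt t})$, and for each large fixed $M_0$,
\begin{equation}\label{trunc}
\tilde Z(N,t)=\sum_{M\le M_0}T_M+O(t^{-M_0/2}).
\end{equation}

To evaluate $T_M$, put $n=N/M$, $u_\alpha=n/2+i\phi_\alpha$ and $v_\alpha=n/2+i\psi_\alpha$. The integration measure becomes $(2\pi)^{1-2M}\delta\bigl(\sum(\phi_\alpha+\psi_\alpha)\bigr)\,d\phi\,d\psi$, and the exponent becomes
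\[
\frac{tN^3}{24M^2}-\frac{tn}4\sum(\phi_\alpha^2+\psi_\alpha^2)-\frac{it}6\sum(\phi_\alpha^3+\psi_\alpha^3).
\]
The determinant in Eq.~(\ref{RM}) is antisymmetric in $\psi$. We may therefore replace $\prod\pi/\sin\pi n_\alpha$ by $\det[\pi/\sin\pi(u_\alpha+v_\beta)]/M!$. By the Cauchy identity and its trigonometric form, the product of the two determinants equals
\[
\Bigl(\frac\pi{n\sin\pi n}\Bigr)^{M^2}\prod_{\alpha<\beta}(\phi_\alpha-\phi_\beta)^2(\psi_\alpha-\psi_\beta)^2
\]
times a continuous factor which is $1$ at the origin and grows at most exponentially. Rescale by $t^{-1/2}$ and use dominated convergence.

The remaining integral is Gaussian. With $A=tn/2$,
\[
\int\prod_{\alpha<\beta}(\phi_\alpha-\phi_\beta)^2e^{-A\sum\phi_\alpha^2/2}d\phi=(2\pi)^{M/2}A^{-M^2/2}\prod_{j\le M}j!\,.
\]
The centres of mass separate, and the $\delta$-function contributes $\sqrt{A/4\pi M}$. The result is $T_M=A_M[1+o(1)]$, uniformly in $N$.

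Now $|A_M|\asymp t^{1/2-M^2-\lambda/M^2}$. The unique largest exponent belongs to $M$ exactly when $M^2(M-1)^2<\lambda<M^2(M+1)^2$. Together with Eq.~(\ref{trunc}), this proves the first assertion.

For $|\lambda-M^2(M+1)^2|\le1$ we have $\tilde Z/A_M=1+o(1)+[1+o(1)]e^{\Theta}$, where
\[
\Theta=\log\frac{A_{M+1}}{A_M}=-\frac{tN^3}{24}\Bigl(\frac1{M^2}-\frac1{(M+1)^2}\Bigr)-(2M+1)\log t+\Theta_0(N),
\]
and $\Theta_0$ is holomorphic and independent of $t$. Use $\Theta$ as a conformal coordinate. By Rouch\'e's theorem there is one zero near each point with $\Theta\in i\pi(2\mathbb Z+1)$, and there are no others in this window. The number with $r_1\le|N|\le r_2$ near one ray is asymptotic to
\[
\frac{t\,(r_2^3-r_1^3)}{48\pi}\Bigl(\frac1{M^2}-\frac1{(M+1)^2}\Bigr).
\]
Comparison with (b) completes the proof. \qed

\section{Bound state of a non-integer number of replicas}

Let $p_t$ be the heat kernel. We use the following known properties of the partition function \cite{AJRS}; for the negative moments see also \cite{HL}.

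\begin{itemize}
\item[(P1)] $\Z_t(y,x)$ is positive and jointly continuous for $t>0$. It obeys the Chapman--Kolmogorov equation, with independent factors.
\item[(P2)] The law of $\Z_t(y,x)/p_t(x-y)$ is invariant under translations of $x$, translations of $y$, and exchange of $x$ and $y$. The supremum of this ratio, and of its inverse, over a unit square has all moments, locally uniformly in $t>0$.
\item[(P3)] The $2\times2$ minors of $\Z_t$ with ordered arguments are nonnegative.
\end{itemize}

Put $h=\log\Z_t$ and $h_0=h(0,0)$. By (P3), $\m=\partial_y\partial_xh$ is a positive measure. For $y<y'$ and $x<x'$,
\begin{equation}\label{cross}
\frac{\Z_t(y,x')\Z_t(y',x)}{\Z_t(y,x)\Z_t(y',x')}=\exp\bigl\{-\m([y,y']\times[x,x'])\bigr\}.
\end{equation}
Thus $\m$ measures the failure of the two ends of the string to factorize. The next two lemmas are proved in Appendices A and B.

\begin{lemma}[exchange identity]\label{L1}
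Let $n_i\in\mathbb C$ and $H=\sum_in_ih(y_i,x_i)$. If $(y_1,x_1)$ is moved along the direction $(1,1)$, then $\E e^H$ is absolutely continuous, and almost everywhere
\begin{equation}\label{slide}
(\partial_{x_1}+\partial_{y_1})\E e^H=-\frac{n_1}2\sum_{j\ne1}n_j\bigl[\sgn(x_1-x_j)+\sgn(y_1-y_j)\bigr]\,
\E\Bigl[e^H\frac{\Z_t(y_1,x_j)\Z_t(y_j,x_1)}{\Z_t(y_1,x_1)\Z_t(y_j,x_j)}\Bigr].
\end{equation}
\end{lemma}

\begin{lemma}[energy identity]\label{L2}
For real $N>0$ and any continuous, compactly supported $\chi\ge0$ with $\int\chi=1$,
\begin{equation}\label{energy}
\Bigl(\partial_t-\frac{N^3-N}{24}\Bigr)\Bigl[\sqrt{\frac{2\pi t}N}\,Z(N,t)\Bigr]
=-\frac{N-1}2\,\E\int\chi(y)\,\Z_t(y,x)^N\,\m(dy,dx).
\end{equation}
\end{lemma}

The operator on the left annihilates the ground state term. The one-point estimate (\ref{gapbound}) therefore controls $\m$, as follows.

\begin{lemma}\label{L3}
Fix $\nu,p,\ell>0$. Let $\Lambda=[-\ell,\ell]^2$ and $\osc=\max_\Lambda h-\min_\Lambda h$. Then $\E e^{p\osc}=e^{o(t)}$, and
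\begin{equation}\label{small}
{\cal E}\equiv\E\bigl[e^{\nu h_0+p\osc}\,\m(\Lambda)\bigr]\le e^{-t\Delta(\nu)+o(t)}Z(\nu,t).
\end{equation}
\end{lemma}

\begin{proof}
By (P3), $\osc$ is at most the sum of the oscillations of $h$ on the four sides of $\Lambda$. By (P2) it suffices to fix $y=\pm\ell$. Write $\Z_t(y,x)=\int\Z_{t-1}(y,z)\Z'(z,x)dz$, where $\Z'$ is the last unit step. With $x,x'$ ranging over $[-\ell,\ell]$,
\[
\frac{\sup_x\Z_t(y,x)}{\inf_x\Z_t(y,x)}\le
\sup_{|z|\le t^{3/4}}\,\sup_{x,x'}\frac{\Z'(z,x)}{\Z'(z,x')}
+\frac{\int_{|z|>t^{3/4}}\Z_{t-1}(y,z)\sup_x\Z'(z,x)\,dz}{\int_0^1\Z_{t-1}(y,z)\inf_x\Z'(z,x)\,dz}.
\]
By (P2), each moment of the first term is at most $e^{Ct^{3/4}}$. The one-point moments of either sign are at most $e^{Ct}$, by Eqs.~(\ref{gapbound}) and (\ref{neg}). Each moment of the second term is therefore at most $e^{Ct-\delta t^{3/2}}$. This proves the first claim.

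Apply Lemma \ref{L2} at a non-integer $\nu'>\nu$, with $\chi>0$ on $[-\ell,\ell]$. Equation (\ref{gapbound}) and its version for $\partial_t$ give
\[
\E\bigl[e^{\nu'(h_0-\osc)}\m(\Lambda)\bigr]\le e^{-t\Delta(\nu')+o(t)}Z(\nu',t).
\]
Use H\"older's inequality with exponent $\nu'/\nu$ for the measure $\m(\Lambda)\,d\mathbb P$. The complementary factor is $e^{o(t)}$, because $\m(\Lambda)\le2\osc$. Letting $\nu'\downarrow\nu$ proves Eq.~(\ref{small}).
\end{proof}

{\it Proof of Theorem \ref{T2}.} Call a finitely supported complex measure ${\cal C}=\sum_in_i\delta_{(y_i,x_i)}$ of total mass $N$ a configuration, and put
\[
W({\cal C})=\frac{\E\exp\sum_in_ih(y_i,x_i)}{\Psi_{\bf n}({\bf x})\Psi_{\bf n}({\bf y})}.
\]
This depends only on the measure, so we may add and subtract equal weights at any point. We must show that $W({\cal C})=W(N\delta_{(0,d)})+O({\cal E})$. This suffices, since $W(N\delta_{(0,d)})=e^{-Nd^2/2t}Z(N,t)$ by (P2).

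All configurations below lie in a fixed square $\Lambda$ and satisfy $\sum|n_i|\le p$ for a fixed $p$. Hence $|\Psi_{\bf n}|^{\pm1}\le C$ and $|e^H|\le e^{\nu h_0+p\osc}$. Two moves change $W$ only slightly.

\emph{Sliding} a weight $n$ along the direction $(1,1)$ changes $W$ by $O(|n|{\cal E})$. In Eq.~(\ref{slide}) a term survives only if its two signs agree. Its ratio is then $1+O(\m(\Lambda))$, by Eq.~(\ref{cross}). The contribution of the $1$ is cancelled by the derivative of $\Psi_{\bf n}({\bf x})\Psi_{\bf n}({\bf y})$.

\emph{Swapping} the $x$-coordinates of two equal weights $n$ also changes $W$ by $O(|n|{\cal E})$. It leaves the denominator unchanged, and it changes $H$ by at most $|n|\m(\Lambda)$.

Suppose first that $w_i\in Q^{-1}\mathbb Z$ for an integer $Q\ge1$. Define
\[
D(b)=\frac NQ\bigl[\delta_{(0,d+b)}-\delta_{(0,d)}\bigr].
\]
Sliding every point to $y=0$ turns ${\cal C}$, at a cost $O({\cal E})$, into
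\[
N\delta_{(0,d)}+\sum_iQw_i\,D(b_i),\qquad b_i=x_i-y_i-d,\qquad\sum_iw_ib_i=0 .
\]
Within any configuration we can replace $D(b)+D(b')$ by $D(b+b')$, or conversely, at a cost $O({\cal E}/Q)$. Slide the weight at $(0,d+b')$ to $(-b',d)$. Swap it with the weight at $(0,d+b)$, which produces weights at $(0,d)$ and $(-b',d+b)$. Then slide the latter to $(0,d+b+b')$.

In particular, $-D(b)$ can be replaced by $D(-b)$. After doing so we have $O(Q)$ terms $D(b)$ whose arguments sum to zero. Order them so that the partial sums stay bounded by $\max|b_i|$, by always adding a term of sign opposite to the current sum. Merging them one by one ends with $D(0)=0$.

The total cost is $O({\cal E})$, uniformly in $Q$. By continuity at fixed $t$, the estimate extends to real $w_i$. Lemma \ref{L3} completes the proof. \qed

\section{General boundary conditions}

We now prove Theorem \ref{T3}. Let $\hat\E$ denote the weighted expectation. Put $Y(y,x)=\Z_t(y,x)/\Z_t(0,0)$ and $Y_\infty(y,x)=e^{B(x)+B'(y)-N(|x|+|y|)/2}$.

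{\it Part (a).} For real $\theta_i$ let $\Xi=\prod_iY(y_i,x_i)^{\theta_i}$, and define $\Xi_\infty$ in the same way. Apply Theorem \ref{T2} with weight $N-\sum\theta_i$ at the origin and weights $\theta_i$ at $(y_i,x_i)$. Then
\[
\log\Psi_{\bf n}({\bf x})=-\frac N2\sum_i\theta_i|x_i|+\frac14\sum_{i,j}\theta_i\theta_j\bigl(|x_i|+|x_j|-|x_i-x_j|\bigr).
\]
This is the logarithm of the Laplace transform of $(B(x_i)-N|x_i|/2)_i$. Hence $\hat\E\,\Xi\to\E\,\Xi_\infty$ for all real $\theta_i$, locally uniformly in the positions. This proves (a).

{\it Part (b).} Let $f,g$ first have compact support, and put $J=\iint Y\,df\,dg$. We have just shown that all moments of $Y$ converge locally uniformly. In particular, $\hat\E|Y(z)-Y(z')|^2\le C|z-z'|+o(1)$. Approximation by Riemann sums shows that $J$ converges in law to $J_\infty=\iint Y_\infty\,df\,dg$. Its higher moments are bounded by Jensen's inequality. Therefore
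\[
\frac{\E\,\Z_t(f,g)^N}{Z(N,t)}=\hat\E J^N\;\longrightarrow\;\E J_\infty^N=\Phi_N(f)\Phi_N(g),
\]
and Theorem \ref{T1}(a) gives the claim.

For measures carried by unit intervals located anywhere, the same moment bounds and (P2) give $\E\Z_t(f,g)^N\le C[f(\mathbb R)g(\mathbb R)]^NZ(N,t)$ for all large $t$. The distant parts of general $f,g$ are then uniformly negligible. This follows from subadditivity if $N\le1$ and from Minkowski's inequality if $N\ge1$.

{\it Part (c).} We need a local limit theorem for $\rho=h_0+t/24-tN^2/8$, jointly with $Y$. Let $N'=N+i\omega$ with $\omega$ bounded. Let $D(\zeta)$ be the difference between $\E[e^{N'h_0}\Xi^\zeta]$ and the main term of Eq.~(\ref{bound}) for the same weights, divided by $Z(N,t)$. It is an entire function of $\zeta$.

On the disc $|\zeta|\le2$ we have $|D|\le e^{o(t)}$, by H\"older's inequality and Lemma \ref{L3}. On the diameter $\zeta\in N'\mathbb R$, Theorem \ref{T2} gives $|D|\le e^{-t\Delta(N)+o(t)}$. The two-constants theorem on a half-disc yields $D(1)=O(e^{-\delta t})$. With Eq.~(\ref{gapbound}), this gives
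\[
\hat\E\bigl[\Xi\,e^{i\omega\rho}\bigr]=K_t(\omega)\,e^{-tN\omega^2/8-it\omega^3/24}+O(e^{-\delta t}).
\]
Here $K_t$ converges locally uniformly to a continuous function whose value at $0$ is $\E\,\Xi_\infty$.

Let $\varphi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion gives
\begin{equation}\label{LLT}
\sqrt{\pi tN/2}\;\hat\E[\Xi\,\varphi(\rho)]\to\E\,\Xi_\infty\int\varphi,\qquad
\sup_r\sqrt t\,\bigl|\hat\E[\Xi\,\varphi(\rho-r)]\bigr|\le C,
\end{equation}
locally uniformly in the positions. Apply this to $e^{is\rho}\varphi(\rho)$ with a strictly positive $\varphi$, and repeat the Riemann sum argument. It follows that $\sqrt{\pi tN/2}$ times the law of $(\rho,J)$ converges, on bounded intervals of $\rho$, to the product of Lebesgue measure and the law of $J_\infty$.

The probability in Eq.~(\ref{tail}) equals
\[
\tilde Z(N,t)\,e^{-tN^3/8}\;\hat\E\bigl[e^{-N\rho};\ \rho\ge-\log J\bigr].
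\]
By Eq.~(\ref{LLT}), for $j\ge0$ the range $\rho\in[j,j+1]$ contributes $O(t^{-1/2}e^{-Nj})$ to the last expectation. The range $\rho\in[-j-1,-j]$ contributes $O(t^{-1/2}e^{-j})$, by Markov's inequality for $J^{N+1}$ and Jensen's inequality. We may therefore pass to the limit. The expectation is asymptotic to $\sqrt{2/\pi tN}\;\E J_\infty^N/N$, which gives Eq.~(\ref{tail}). \qed

\section{Conclusions}

The cluster picture of the Bethe ansatz survives the continuation in $N$. For fixed ends, a single cluster dominates in a sector of opening $\pi/3$. The zeros that bound this sector meet the real axis only at $N=0$, the point at which the replica method takes its limit. Every $M$-cluster term dominates in its own layer, at a distance of order $t^{-1}\log t$ from the boundary. For real $N>0$, the boundary conditions of Theorem \ref{T3} enter the leading asymptotics only through the Brownian wave function $\Phi_N$.

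Two problems remain open. We have proved the full phase diagram only for fixed ends; extending it should require the wave functions of several clusters of complex size. Flat and stationary boundary conditions do not satisfy the summability assumption of Theorem \ref{T3}.

\appendix

\section{The exchange identity}

For $f_i,g_i\in C_c^\infty(\mathbb R)$, put $G_i=\iint f_i(y)\Z_t(y,x)g_i(x)\,dy\,dx$. The derivative of $G_0$ under a simultaneous translation of $f_0$ and $g_0$ is $\dot G_0=-\iint(f_0'g_0+f_0g_0')\Z_t$. Define
\[
\{G_0,G_i\}=\frac12\int\bigl[\sgn(x-x')+\sgn(y-y')\bigr]f_0(y)g_0(x)f_i(y')g_i(x')\,\Z_t(y,x')\Z_t(y',x),
\]
where the integral runs over all four variables. We prove that for every bounded smooth $\varphi$ with bounded derivatives,
\begin{equation}\label{IBP}
\E\bigl[\dot G_0\,\varphi(G_1,\dots,G_k)\bigr]=-\sum_{i=1}^k\E\bigl[\{G_0,G_i\}\,\partial_i\varphi(G_1,\dots,G_k)\bigr].
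\end{equation}

\subsection{Semi-discrete polymer}

First replace $\Z_t$ by the O'Connell--Yor partition function \cite{OY},
\[
Z_n(y,x)=\int_{y=z_0<z_1<\dots<z_n=x}\;\prod_{k=1}^ne^{B_k(z_k)-B_k(z_{k-1})}\,dz_1\cdots dz_{n-1},
\]
where the $B_k$ are independent two-sided Brownian motions. Put $U_0=f_0$, $V_{n+1}=g_0$ and
\[
U_k(z)=\int_{-\infty}^zU_{k-1}(w)e^{B_k(z)-B_k(w)}dw,\qquad
V_k(z)=\int_z^\infty V_{k+1}(w)e^{B_k(w)-B_k(z)}dw .
\]
The Malliavin derivative of $G_0$ with respect to $dB_k(z)$ is $U_kV_k$. The Brownian factors cancel in this product. It is therefore $C^1$ with compact support, and
\[
(U_kV_k)'=U_{k-1}V_k-U_kV_{k+1}.
\]
These quantities have all moments, so each Wiener chaos kernel of $G_0$ lies in $H^1$. The corresponding kernel of $\dot G_0$ is minus the sum of its partial derivatives. Comparing chaos expansions gives, for any ${\cal F}$ with square integrable Malliavin derivative,
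\begin{equation}\label{chaos}
\E[\dot G_0{\cal F}]=-\E\sum_k\int(U_kV_k)'(z)\,D_{k,z}{\cal F}\,dz .
\end{equation}

Let tildes denote the same functions built from $f_i,g_i$. Put
\[
\mu_k=U_k\tilde V_{k+1},\qquad\tilde\mu_k=\tilde U_kV_{k+1},\qquad
\Omega(\mu,\tilde\mu)=\frac12\iint\sgn(z-z')\mu(z)\tilde\mu(z')\,dz\,dz' .
\]
Then $\mu_k-\mu_{k-1}=-(U_k\tilde V_k)'$ and $\tilde\mu_k-\tilde\mu_{k-1}=-(\tilde U_kV_k)'$. Integration by parts gives
\[
\Omega(\mu_k,\tilde\mu_k)-\Omega(\mu_{k-1},\tilde\mu_{k-1})
=\int\bigl(U_k\tilde V_k\tilde\mu_k-\mu_{k-1}\tilde U_kV_k\bigr)
=-\int(U_kV_k)'\,\tilde U_k\tilde V_k .
\]
The sum over $k$ telescopes to $\Omega(\mu_n,\tilde\mu_n)-\Omega(\mu_0,\tilde\mu_0)=-\{G_0,G_i\}$. With the chain rule in Eq.~(\ref{chaos}), this proves Eq.~(\ref{IBP}) for $Z_n$.

\subsection{Continuum limit}

With $\epsilon=\sqrt{t/n}$, let
\[
\Z^{(n)}(y,x)=\epsilon^{-n}e^{-(1/\epsilon+1/2)(x+n\epsilon-y)}Z_n(y,x+n\epsilon).
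\]
The prefactor can be absorbed into the test functions, so Eq.~(\ref{IBP}) holds for $\Z^{(n)}$.

There is a coupling with the white noise under which $\Z^{(n)}(y,x)\to\Z_t(y,x)$ in $L^2$ for every $(y,x)$ \cite{Nica,GRSS}. The second moments are also locally uniformly bounded. Indeed, $\E(\Z^{(n)})^2/(\E\Z^{(n)})^2$ is the mean exponential of the overlap of two uniformly chosen paths, and by scaling it increases with $x-y$. Both sides of Eq.~(\ref{IBP}) therefore converge.

By (P1) and (P2), truncation extends Eq.~(\ref{IBP}) to products of complex powers of positive $G_i$. Mollification extends it to the case in which some $G_i$, $i\ge1$, are point values of $\Z_t$.

Take $G_0=G_1$ and $\varphi=n_1G_1^{n_1-1}\prod_{j\ne1}G_j^{n_j}$, and note that $\{G_1,G_1\}=0$. Integrate over the translation of $(f_1,g_1)$, and let all test functions tend to point masses. This proves Lemma \ref{L1}. \qed

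\section{The energy identity}

\subsection{Smooth boundary conditions}

Let $f,g\ge0$ be nonzero, smooth and compactly supported. Put $G=\Z_t(f,g)$ and $F=\E G^N$. Given the disorder, sample independent pairs $(y_a,x_a)$ from the density $f(y)\Z_t(y,x)g(x)/G$, and denote their average by $\langle\cdot\rangle$. Write
\[
\av{K}=\E\bigl[G^N\langle K\rangle\bigr],\qquad
\gamma_a=\frac{g'(x_a)}{g(x_a)},\quad
\phi_a=\frac{f'(y_a)}{f(y_a)},\quad
\sigma_{ab}=\tfrac12\sgn(x_a-x_b),\quad
\tau_{ab}=\tfrac12\sgn(y_a-y_b).
\]
The denominators always cancel against the sampling density. It\^o's formula gives
\begin{equation}\label{Ito}
\partial_tF=\frac N2\,\av{(g''/g)(x_1)+(N-1)\delta(x_1-x_2)} .
\end{equation}

We use Eq.~(\ref{IBP}) twice. First take $(f_0,g_0)=(f,g')$ and $\varphi=G^{N-1}$. Next take $(f_0,g_0)=(f,\frac12g\sgn(\cdot-x_2))$ and $\varphi=G^{N-2}\Z_t(y_2,x_2)$, and integrate against $f(y_2)g(x_2)$. In the second case the sign function is mollified first; the limit exists because $\Z_t$ is continuous. After relabelling the pairs, the two identities read
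\begin{align}
\av{(g''/g)(x_1)+\gamma_1\phi_1}&=(N-1)\av{(\sigma_{12}-\tau_{12})\gamma_1},\label{I}\\
\av{\delta(x_1-x_2)+(\gamma_1+\phi_1)\sigma_{12}}&=\av{(\sigma_{12}-\tau_{12})\sigma_{12}}+(N-2)\av{(\sigma_{13}-\tau_{13})\sigma_{12}}.\label{II}
\end{align}
The $x_a$ are independent with a common continuous law. Hence $\langle\sigma_{12}^2\rangle=1/4$ and $\langle\sigma_{12}\sigma_{13}\rangle=1/12$.

Add $N-1$ times Eq.~(\ref{II}) to Eq.~(\ref{I}), and use Eq.~(\ref{Ito}). This gives
\[
\frac2N\partial_tF-\frac{N^2-1}{12}F=-\av{\gamma_1\phi_1}-(N-1)\av{\Pi},\qquad
\Pi=\phi_1\sigma_{12}+\gamma_1\tau_{12}+\sigma_{12}\tau_{12}+(N-2)\sigma_{12}\tau_{13}.
\]
Now translate $g$ by $a$ and $f$ by $b$. Since $F$ depends only on $a-b$,
\[
\partial_a^2F=-\partial_a\partial_bF=-N\av{\gamma_1\phi_1}-N(N-1)\av{\gamma_1\phi_2}.
\]
Combining the last two relations,
\begin{equation}\label{evol}
\Bigl(\partial_t-\frac1{2N}\partial_a^2-\frac{N^3-N}{24}\Bigr)F=-\frac{N-1}2\,\av{\gamma_1(\phi_1-\phi_2)+N\Pi}.
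\end{equation}
Each term on the right is antisymmetric in $(x_1,x_2)$ or in $(y_1,y_2)$. In each of them, the product $\Z_t(y_1,x_1)\Z_t(y_2,x_2)$ can thus be replaced by half of the determinant $\det[\Z_t(y_i,x_j)]_{i,j\le2}$.

\subsection{Fixed ends}

Take $f=\eta_\epsilon(\cdot-b)$ and $g=\eta_\epsilon(\cdot-a)$, where $\eta_\epsilon$ is a standard mollifier supported in $[-\epsilon,\epsilon]$. Integrate Eq.~(\ref{evol}) against $\chi(b)\,db\,da$ and over a time interval. The term with $\partial_a^2$ drops out. By (P2), $\int\E\Z_t(0,a)^Nda=\sqrt{2\pi t/N}\,Z(N,t)$. As $\epsilon\to0$, the left side therefore tends to the time integral of the left side of Eq.~(\ref{energy}).

With the notation $(g'\wedge g)(x_1,x_2)=g'(x_1)g(x_2)-g(x_1)g'(x_2)$, we have
\[
\av{\gamma_1(\phi_1-\phi_2)}=\E\,G^{N-2}\int_{y_1<y_2}\int_{x_1<x_2}(f'\wedge f)(g'\wedge g)\det[\Z_t(y_i,x_j)].
\]
By Eq.~(\ref{cross}) and continuity, locally uniformly in $(b,a)$,
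\[
G^{N-2}\det[\Z_t(y_i,x_j)]=[1+o(1)]\,\Z_t(b,a)^N\,\m([y_1,y_2]\times[x_1,x_2]).
\]
Interchange the integrations, with $\m(dy,dx)$ outermost. For a probability density $g$,
\[
\int_{x_1<x<x_2}(g'\wedge g)\,dx_1dx_2=g(x).
\]
The same integral of absolute values is at most $C\epsilon^{-1}{\bf 1}_{|x-a|\le\epsilon}$. After integration over $a$ and $b$, this term therefore converges pathwise to $\int\chi(y)\Z_t(y,x)^N\m(dy,dx)$.

In each term of $\Pi$, at least one of $f,g$ is not differentiated. The corresponding integral is then at most $C{\bf 1}_{|x-a|\le\epsilon}$, or its analogue in $y$. These terms are $O(\epsilon)$.

All the terms are dominated by $C\sum_j\sup_{\Lambda_j}\Z_t^N\,(\sup_{\Lambda_j}\Z_t/\inf_{\Lambda_j}\Z_t)^C$. Here the $\Lambda_j$ are the translates of a large fixed square by integers in the $x$-direction. This sum is integrable by (P2), locally uniformly in $t$. Hence Eq.~(\ref{energy}) holds in integrated form. Its right side is continuous in $t$, by (P1) and the same bound. This proves Lemma \ref{L2}. \qed

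\end{document}
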